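# A Short Proof of the Welfare Guarantee for Pairwise Ranking Losses in Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Lyu, Feng, Robertson and Koyejo (2023), which bounds the welfare lost by a click-through rate (CTR) predictor by half of its excess pairwise ranking risk. We prove the bound, its tightness and the formula for the minimum risk with one chain of inequalities. Once the ads are listed in the predicted order, half the excess risk is a sum of nonnegative terms, and the lost welfare is one of those terms. The proof uses no auxiliary result and no case analysis. The same sum gives the best constant for multi-slot auctions and accommodates random tie-breaking. We also give a short proof of their guarantee for teacher-generated labels, improving the calibration error from $O(\sqrt\epsilon)$ to $O(\epsilon)$.

## 1. Introduction

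An advertising platform that accepts cost-per-click (CPC) bids must estimate how often each ad will be clicked. It multiplies each bid by a predicted CTR to estimate the ad's expected cost-per-impression (eCPM), and shows the ads with the largest estimates. Prediction errors therefore reduce welfare only by changing the order of the ads.

Lyu et al. (2023) build on this fact with a pairwise loss that weights each comparison by a difference of eCPMs. Their main result, Theorem 3.2 in their paper, bounds the lost welfare in terms of the risk of this loss, with no assumption on the distribution of the eCPMs.

Their proof first expands the lost welfare as a double sum with three indicators in each term. It bounds the contribution of each pair in two cases, rewrites that bound by a four-case identity, and sums over the pairs again. Tightness and the minimum risk come from a separate proposition (their Appendices A.2 and A.3). We know of no other published proof.

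These steps can be avoided. The lost welfare involves only one pair, the best ad and the winner, so it is enough to find that pair in the risk.

**Our Contributions.**

- We prove all three assertions of the main theorem, under the same hypotheses and with the same constants, from one chain of inequalities (Theorem 3.1, proved in Appendix A.1).
- We extend the bound to several slots with the best constant, and to ties broken at random (Theorem 3.2 and Proposition 3.3).
- We give a short proof of a stronger form of their other welfare guarantee, which concerns teacher networks (Theorem 4.2).

### 1.1. Related Works

Two lines of research bear on this paper.

**Loss Functions for Ad Auctions.** Chapelle (2015), Hummel and McAfee (2017) and Vasile et al. (2017) design metrics and losses around economic objectives. Xie (2026) studies how relative CTR errors change winners and prices.

The closest work is Lyu et al. (2023), to whom Theorem 3.1 is due. Their four-case identity is a pairwise form of $t+|t|=2\max\{t,0\}$, which we also use. The sum at the center of our proof appears in their Appendix A.8 as an auxiliary loss $\ell^+$. There they show that it bounds the lost welfare, again through the indicator expansion. Our contribution is to remove the expansion, the cases and the separate treatment of minimizers. The ingredients themselves are elementary and known.

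Up to sign and normalization, the empirical loss is the metric $AUC^R$ of Wang et al. (2018). Their Algorithm 1 evaluates it by sorting the ads by predicted eCPM and summing over a triangle of indices. Our first step is the same rewriting.

**Regret Bounds in Learning-to-Rank.** Expressing an excess ranking risk through the gaps of misordered pairs is standard in bipartite ranking (Clémençon et al., 2008; Agarwal, 2014). Chen et al. (2009) and Calauzènes et al. (2013) control position-weighted metrics by pairwise losses. Pu et al. (2026) transfer regret from AUC to NDCG for binary relevance, with a constant governed by the largest difference of consecutive discounts. Theorem 3.2 is an analogue for real values and arbitrary decreasing multipliers. Its proof is the classical exchange argument behind the rearrangement inequality (Hardy et al., 1952, Chapter X).

## 2. Models and Preliminaries

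We use the model of Lyu et al. (2023). There are $n$ ads. Ad $i$ has features $x_i\in\mathcal X$, a CPC bid $b_i\ge0$, a CTR $p_i=p^*(x_i)$ and a click indicator $y_i\sim\mathrm{Ber}(p_i)$. Write $\mathcal D=\{(b_i,x_i),y_i\}_{i=1}^n$.

The seller chooses a predictor $f$ from a class $\mathcal H$ of functions $\mathcal X\to[0,1]$ that contains $p^*$. The true and predicted eCPMs are

$$v_i=b_ip_i,\qquad s_i=b_if(x_i).$$

As in their paper, neither the $v_i$ nor the $s_i$ have ties. We lift this assumption in Section 3.2. Unless stated otherwise, there is one slot and it goes to the ad with the largest $s_i$, so that

$$\mathrm{Welfare}_f(\mathcal D)=v_{\arg\max_i s_i},\qquad \mathrm{Welfare}_*(\mathcal D)=\max_i v_i .$$

We write $t_+=\max\{t,0\}$.

**Example 2.1.** Three ads each bid $10$. Their CTRs are $0.2,\,0.5,\,0.3$, and $f$ predicts $0.6,\,0.4,\,0.1$. In the predicted order the true eCPMs read $(2,5,3)$. Two pairs are misordered, with gaps $5-2=3$ and $3-2=1$. The lost welfare is the first of these gaps.

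## 3. Welfare Guarantees for the Pairwise Ranking Loss

The loss of Lyu et al. (2023) is

$$\ell(f;\mathcal D)=\sum_{i=1}^n\sum_{j=1}^n(b_iy_i-b_jy_j)\,\mathbb 1\{s_i\le s_j\}.$$

Its expectation over the clicks is the conditional risk

$$\mathcal R(f;\mathcal D)=\sum_{i=1}^n\sum_{j=1}^n(v_i-v_j)\,\mathbb 1\{s_i\le s_j\}.\tag{1}$$

We also need the total of the pairwise gaps, which does not depend on $f$:

$$\Delta=\frac12\sum_{i=1}^n\sum_{j=1}^n|v_i-v_j|.$$

**Theorem 3.1** (Lyu et al., 2023, Theorem 3.2). *For every $f\in\mathcal H$ and every $\mathcal D$,*

$$\mathrm{Welfare}_*(\mathcal D)\le\mathrm{Welfare}_f(\mathcal D)+\frac12\mathcal R(f;\mathcal D)+\frac14\sum_{i=1}^n\sum_{j=1}^n|b_ip_i-b_jp_j|.\tag{2}$$

*Equality holds whenever $f$ minimizes $\mathcal R(\cdot\,;\mathcal D)$ over $\mathcal H$, and $\min_{f\in\mathcal H}\mathcal R(f;\mathcal D)=-\Delta$.*

The complete proof is in Appendix A.1. Its idea is that $\frac12(\mathcal R+\Delta)$ adds up the gaps of the misordered pairs, and any lost welfare is one such gap. In Example 2.1 we have $\mathcal R=2$ and $\Delta=6$, so $\frac12(\mathcal R+\Delta)=4=3+1$.

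### 3.1. Multi-Slot Auctions

Now let there be $K\le n$ slots with multipliers $1=\alpha_1\ge\dots\ge\alpha_K\ge0$, and put $\alpha_k=0$ for $K<k\le n$. If $\pi_f(k)$ is the ad with the $k$-th largest predicted eCPM, the welfare is

$$\mathrm{Welfare}^\alpha_f(\mathcal D)=\sum_{k=1}^n\alpha_kv_{\pi_f(k)}.$$

Write $\mathrm{Welfare}^\alpha_*$ for its value at $f=p^*$. Lyu et al. reduce exact welfare maximization in this model to the single-slot case. The quantitative bound carries over as well.

**Theorem 3.2.** *Let $n\ge2$ and $\gamma=\max_{1\le k<n}(\alpha_k-\alpha_{k+1})$. For every $f\in\mathcal H$ and every $\mathcal D$,*

$$0\le\mathrm{Welfare}^\alpha_*(\mathcal D)-\mathrm{Welfare}^\alpha_f(\mathcal D)\le\frac\gamma2\bigl(\mathcal R(f;\mathcal D)+\Delta\bigr).\tag{3}$$

*For each choice of multipliers, no constant smaller than $\gamma$ is valid for all instances.*

We prove this in Appendix A.2. Since $\gamma\le1$, inequality (2) holds unchanged for any number of slots. For one slot $\gamma=1$, so the factor $\frac12$ on the excess risk in Theorem 3.1 is optimal.

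### 3.2. Ties and the Failure of Fixed Tie-Breaking

The assumption on ties cannot simply be dropped. Take two ads with unit bids and CTRs $0$ and $1$, let $f\equiv\frac12$, and break ties in favor of the first ad. The lost welfare is $1$, while $\mathcal R=0$ and $\Delta=1$, so (2) fails. Randomization repairs this.

**Proposition 3.3.** *Allow ties among the $v_i$ and among the $s_i$. Suppose the seller draws uniformly from the orders in which the predicted eCPMs are nonincreasing, and welfare is averaged over this draw. Then Theorem 3.1 and inequality (3) remain true.*

The proof, in Appendix A.3, averages the earlier bounds over these orders.

## 4. Guarantees with Predictions from a Teacher Model

We return to one slot. Let $\mathcal D$ be random, and let $\hat p:\mathcal X\to[0,1]$ be a teacher model with $\hat p_i=\hat p(x_i)$. For $\sigma>0$, Lyu et al. consider the loss

$$\hat\ell^{\mathrm{hinge},+}_\sigma(f;\mathcal D)=\sum_{i=1}^n\sum_{j=1}^n(b_i\hat p_i-b_j\hat p_j)_+\,\bigl(-\sigma(s_i-s_j)\bigr)_+ .\tag{4}$$

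**Definition 4.1** (Approximate Calibration; Lyu et al., 2023). A loss $\ell'$ is *$\delta$-approximately calibrated* if $\mathbb E[\ell'(p^*;\mathcal D)]-\inf_{f\in\mathcal H}\mathbb E[\ell'(f;\mathcal D)]\le\delta$.

For $n=1$ both the loss and the lost welfare vanish, so we take $n\ge2$.

**Theorem 4.2.** *Suppose that $b_i\le B$ and $\mathbb E[(\hat p_i-p_i)^2]\le\epsilon$ for every $i$. Then every $f\in\mathcal H$ satisfies*

$$\mathbb E[\mathrm{Welfare}_*(\mathcal D)]\le\mathbb E[\mathrm{Welfare}_f(\mathcal D)]+\mathbb E\bigl[\hat\ell^{\mathrm{hinge},+}_\sigma(f;\mathcal D)\bigr]+B.\tag{5}$$

*The additive constant $B$ cannot be reduced in general, even when $\epsilon=0$. Furthermore, the loss (4) is $\frac14\sigma n^2B^2\epsilon$-approximately calibrated.*

Appendix A.4 contains the proof. Theorem 4.4 of Lyu et al. states (5) with the last term replaced by

$$\frac{n(n-1)}2B\max\{1,\sigma B-1\}+n(n-1)\sigma B^2\sqrt\epsilon,$$

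which is at least $B$. It also asserts $O(\sqrt\epsilon)$-approximate calibration. Since CTRs lie in $[0,1]$, we may assume $\epsilon\le1$, so both of their assertions follow from Theorem 4.2.

Inequality (5) holds simply because welfare lies in $[0,B]$. The constant cannot be improved because scaling $f$ towards zero shrinks the loss (4) without changing the winner. The informative part of the theorem is thus the calibration bound.

## 5. Conclusion and Future Work

Half the excess pairwise risk is the total gap of the misordered pairs, and the welfare guarantee follows by keeping one term of that total. The assumption $p^*\in\mathcal H$ serves only to make the total vanish at a minimizer. Without it, (2) still holds, and a natural next question is when a risk minimizer competes with the best welfare attainable within $\mathcal H$.

## References

- S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 2014. arXiv:1207.0268.
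- C. Calauzènes, N. Usunier and P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 93, 2013.
- O. Chapelle. Offline evaluation of response prediction in online advertising auctions. *WWW Companion*, 919–922, 2015.
- W. Chen, T.-Y. Liu, Y. Lan, Z. Ma and H. Li. Ranking measures and loss functions in learning to rank. *Advances in Neural Information Processing Systems 22*, 2009.
- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2):844–874, 2008.
- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
- P. Hummel and R. P. McAfee. Loss functions for predicted click-through rates in auctions for online advertising. *Journal of Applied Econometrics*, 32(7):1314–1328, 2017.
- B. Lyu, Z. Feng, Z. Robertson and S. Koyejo. Pairwise ranking losses of click-through rates prediction for welfare maximization in ad auctions. *ICML*, PMLR 202:23239–23263, 2023. arXiv:2306.01799.
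- Y. Pu, D. Lian and E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
- F. Vasile, D. Lefortier and O. Chapelle. Cost-sensitive learning for utility optimization in online advertising auctions. *AdKDD*, 2017. arXiv:1603.03713.
- L. Wang, H. Liu, G. Chen, S. Ren, X. Meng and Y. Hu. Learning theory and algorithms for revenue management in sponsored search. arXiv:1807.01827, 2018.
- D. Xie. Beyond pointwise calibration: How relative CTR errors shape ad auction outcomes. arXiv:2612.05056, 2026.

## A. Omitted Proofs

We suppress $\mathcal D$ from the notation.

### A.1. Proof of Theorem 3.1

*Proof.* Number the ads so that $s_1>\dots>s_n$. Then ad $1$ wins, $\mathcal R(f)=\sum_{j\le i}(v_i-v_j)$, and $\Delta=\sum_{j\le i}|v_i-v_j|$. Since $t+|t|=2t_+$,

$$\frac{\mathcal R(f)+\Delta}{2}=\sum_{j\le i}(v_i-v_j)_+\;\ge\;\max_i\,(v_i-v_1)=\mathrm{Welfare}_*-\mathrm{Welfare}_f\;\ge\;0.\tag{6}$$

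This gives (2), and also $\mathcal R(f)\ge-\Delta$. For $f=p^*\in\mathcal H$ the numbering gives $v_1>\dots>v_n$, so the sum in (6) is zero. Hence $\min_{f\in\mathcal H}\mathcal R(f)=-\Delta$. At any minimizer both ends of (6) are therefore zero, and (2) is an equality. ∎

### A.2. Proof of Theorem 3.2

*Proof.* For a list $u=(u_1,\dots,u_n)$, put

$$I(u)=\sum_{j<i}(u_i-u_j)_+,\qquad W(u)=\sum_{k=1}^n\alpha_ku_k.$$

Start with the true eCPMs in the predicted order. Then $W=\mathrm{Welfare}^\alpha_f$, and $I=\frac12(\mathcal R(f)+\Delta)$ by (6).

Whenever $d=u_{k+1}-u_k>0$ for some $k$, exchange these two entries. No other pair changes its relative order, so $I$ falls by exactly $d$. Meanwhile $W$ rises by $(\alpha_k-\alpha_{k+1})d\in[0,\gamma d]$.

As $I$ strictly decreases, no list recurs, and the process stops at the nonincreasing list. There $I=0$ and $W=\mathrm{Welfare}^\alpha_*$. Adding up the changes gives (3).

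For optimality, choose $k$ with $\alpha_k-\alpha_{k+1}=\gamma$. Take unit bids and $p_1>\dots>p_n$. Let $f$ be $p^*$ with its values at $x_k$ and $x_{k+1}$ exchanged, and let $\mathcal H=\{p^*,f\}$. The process then consists of one exchange at position $k$, so the upper bound in (3) is attained with $\mathcal R(f)+\Delta>0$. ∎

### A.3. Proof of Proposition 3.3

*Proof.* For each order $\pi$ that the seller may draw, let

$$\mathcal R_\pi=\sum_{j<i}\bigl(v_{\pi(i)}-v_{\pi(j)}\bigr).$$

The chain (6) and the exchange argument apply to any list of real numbers. Thus (6) and (3) hold for the welfare of the order $\pi$, with $\mathcal R_\pi$ in place of $\mathcal R(f)$.

A pair of ads with different predicted eCPMs contributes the same amount to every $\mathcal R_\pi$ as to (1). A pair with $s_i=s_j$ contributes $(v_i-v_j)+(v_j-v_i)=0$ to (1). It also contributes zero to $\mathcal R_\pi$ on average, because its two orders are equally likely. Hence $\mathbb E_\pi[\mathcal R_\pi]=\mathcal R(f)$. Averaging over $\pi$ gives (3) and

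$$\tfrac12\bigl(\mathcal R(f)+\Delta\bigr)\ge\mathrm{Welfare}_*-\mathrm{Welfare}_f\ge0.$$

For $f=p^*$, every order that may be drawn lists the $v_i$ in nonincreasing order, so $\mathcal R(p^*)=-\Delta$. This is therefore the minimum, and at any minimizer both ends of the last display are zero. ∎

### A.4. Proof of Theorem 4.2

*Proof.* Every $v_i$ lies in $[0,B]$ and the loss (4) is nonnegative, which gives (5).

To see that $B$ is optimal, fix ads with $b_i=B$ and $p_i=(i-1)/(n-1)$, and take $\hat p=p^*$. Let $\mathcal H$ contain $p^*$ and $f_t=t(1-p^*)$ for all $t\in(0,1]$. Under $f_t$ ad $1$ wins, so the lost welfare is $B$. The loss (4) equals $\sigma t\sum_{i<j}(v_i-v_j)^2$, which tends to zero with $t$.

For calibration, take $f=p^*$ and put $e_i=b_i(\hat p_i-p_i)$. Fix $i<j$, and let $a=b_i\hat p_i-b_j\hat p_j$ and $c=v_i-v_j$, so that $a-c=e_i-e_j$. The terms $(i,j)$ and $(j,i)$ of (4) add up to

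$$\sigma\bigl(a_+(-c)_++(-a)_+c_+\bigr)=\sigma(-ac)_+\le\frac\sigma4(a-c)^2,$$

because $(a-c)^2+4ac=(a+c)^2\ge0$. Summing over the pairs,

$$\hat\ell^{\mathrm{hinge},+}_\sigma(p^*)\le\frac\sigma4\sum_{i<j}(e_i-e_j)^2=\frac\sigma4\Bigl(n\sum_ie_i^2-\Bigl(\sum_ie_i\Bigr)^2\Bigr)\le\frac{\sigma n}4\sum_ie_i^2 .$$

Since $\mathbb E[e_i^2]\le B^2\epsilon$, the expected loss of $p^*$ is at most $\frac14\sigma n^2B^2\epsilon$. The expected loss of every $f\in\mathcal H$ is nonnegative, so the calibration bound follows. ∎
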